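# The sample size needed for robust regression in the presence of cellwise contamination and heavy-tailed covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Filter-based regression handles cellwise outliers by flagging extreme cells, and its theory assumes light-tailed covariates. We ask whether any method can do without such an assumption. We consider $p$ covariates with bounded moments of order $q$, with cells contaminated independently at rate $\epsilon$ by a known mechanism. A sample size polynomial in $p$ suffices to estimate the regression coefficients if and only if $q>2$. For every $q<2$, the logarithm of the required sample size is $(\epsilon p)^{1/3}$ up to logarithmic factors, whereas waiting for clean rows gives $\epsilon p$. The upper bound is attained by a filter followed by a regression with signed weights. This estimator needs no knowledge of the mechanism when the filter catches all the outliers. The difficulty lies in telling outlying cells from the cells of good leverage points: if the contaminated positions are revealed, a polynomial sample size suffices for every $q>0$.

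## 1 Introduction

Under the independent contamination model (ICM) of Alqallaf et al. (2009), each cell of a data table is replaced by an outlier with probability $\epsilon$, independently of the other cells. With $p$ covariates and a response, only a fraction $(1-\epsilon)^{p+1}$ of the rows stays clean. Because of this propagation of outliers, a method that relies on clean rows needs a sample size exponential in $\epsilon p$, even if it can recognize those rows. Cellwise robust methods try to do better by using the clean cells of contaminated rows.

Leung et al. (2016) introduced such a method, three-step regression, which applies a univariate filter and then computes the coefficients from a robust scatter matrix. They proved consistency and asymptotic normality on clean data when each covariate has exponential or lighter tails. The casewise estimator of Croux et al. (2003), on which their method is built, needs no tail condition. The condition enters because a filter cannot tell an outlying cell from a large cell of a good leverage point. This raises a question that seems not to have been asked. *How heavy may the tails of the covariates be before no method can overcome the propagation of outliers with a moderate sample size, and how large must the sample then be?*

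Later work has concentrated on other aspects of the problem. Raymaekers and Rousseeuw (2026) and Centofanti et al. (2026) obtain breakdown results for new estimators, and the latter also give influence functions and bootstrap intervals. For cells missing completely at random, Loh and Wainwright (2012) obtain polynomial sample sizes with sub-Gaussian covariates. Diakonikolas et al. (2025) determine the optimal error for Gaussian covariates when an adversary chooses the cells, and find that knowing the corrupted positions brings no general advantage. Caramanis et al. (2026) prove exponential lower bounds for sub-Gaussian covariates with cells missing not at random. Both of these lower bounds use an unknown mechanism that depends on the data.

In this paper the mechanism is independent of the data and may be fully known, so that the tails are the only obstacle. For covariates with bounded moments of order $q$, and for fixed $\epsilon\in(0,1/2]$ and fixed accuracy, we find the following sample sizes.

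| | $q>2$ | $q=2$ | $0<q<2$ |
|---|---|---|---|
| Contaminated positions hidden | polynomial in $p$ | at least $\exp(p^{1/18-o(1)})$ | $\exp(p^{1/3+o(1)})$ |
| Contaminated positions revealed | polynomial in $p$ | polynomial in $p$ | polynomial in $p$ |

The closest mathematical relative is population recovery, the estimation of the probability of a binary string from corrupted samples. That problem needs polynomially many samples under erasures and $\exp(\Theta(p^{1/3}))$ under bit flips (Dvir et al., 2012; Polyanskiy et al., 2017; De et al., 2020). Our upper bounds adapt ideas from those papers. Their lower bounds do not imply ours, since they hold for bounded variables, for which regression is easy.

Our main contribution is the lower bound, which requires two exact linear models with different slopes and nearly equal contaminated distributions. It is related to the discovery of Simons (1977) that, without first moments, the marginals of a vector need not determine the expectation of its sum (see also Puccetti et al., 2019; Whitmeyer, 2026). We need a quantitative version of this phenomenon that persists up to the second moment.

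Section 2 sets out the model, Section 3 describes the estimator, and Section 4 states the bounds. Section 5 contains some closing remarks. All proofs are in the supplementary material that follows the references.

## 2 Model and sample size

Let $p\ge2$, write $\tilde X=(1,X_1,\dots,X_p)^t$ and $\theta=(\alpha,\beta^t)^t$, and consider
$$Y=\tilde X^t\theta+\varepsilon .$$
For $q>0$ and $K\ge2$, let $\mathcal H(q,K)$ be the set of distributions of $Z=(X_1,\dots,X_p,Y)$ that satisfy the following assumptions.

**Assumption 2.1.** $E|X_j|^q\le K$ for $j=1,\dots,p$.

**Assumption 2.2.** $P(|v^t\tilde X|\ge1/K)\ge1/K$ for every unit vector $v\in\mathbb R^{p+1}$.

**Assumption 2.3.** The error $\varepsilon$ is independent of $X$, $E\varepsilon=0$, $E\varepsilon^2\le K$ and $\|\theta\|\le K$.

Like the tail condition of Leung et al. (2016), Assumption 2.1 restricts only the marginals. Assumption 2.2 is a quantitative way of excluding collinearity.

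We observe $n$ independent copies of $Z^*$, where
$$Z_l^*=(1-B_l)Z_l+B_lO_l,\qquad l=1,\dots,p+1.$$
Here $B_l$ is Bernoulli with mean $\epsilon_l\le\epsilon$, where $0<\epsilon\le1/2$, and the outlier $O_l$ has distribution $G_l$. The vector $Z$ and all the $B_l$ and $O_l$ are independent. We call $(\epsilon_l,G_l)_{l\le p+1}$ the *mechanism*.

Fix $0<\delta\le1/2$. An estimator *succeeds* if $P(\|\hat\theta-\theta\|\le\delta)\ge3/4$. Let $n^*$ be the least $n$ such that, for every mechanism, some estimator succeeds on all of $\mathcal H(q,K)$. The estimator may depend on the mechanism. Let $n^*_{\rm pos}$ be the same quantity when the $B_l$ are also observed, as they would be with a perfect filter.

**Remark 2.1.** Some information about the mechanism is needed for identification. Let $T$ be standard normal, let $T'$ be a copy of $T$ contaminated at rate $\epsilon$ by standard normal outliers, and let $Y=T+\varepsilon$. Take $X=(T,T')$ or $X=(T',T)$, and contaminate only the column containing $T$, in the same way. The observed distributions coincide, but the slopes are $(1,0)$ and $(0,1)$.

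## 3 Regression with signed weights

### 3.1 The estimator

Choose a cutoff $M\ge1$ such that
$$P\Big(\max_j|X_j|\le M,\ |v^t\tilde X|\ge1/K\Big)\ge\frac3{4K}\quad\text{for all unit } v. \tag{1}$$
By Markov's inequality, Assumptions 2.1 and 2.2 imply (1) for every $M\ge M_*=(4pK^2)^{1/q}$. Put
$$R=KM\sqrt{p+1},\qquad D=8K^3R/\delta,\qquad M_1=\dots=M_p=M,\qquad M_{p+1}=R+D.$$
The filter flags a cell of column $l$ when its absolute value exceeds $M_l$. Let $U_l=I(|Z_l|\le M_l)$, $U=\prod_lU_l$ and $Z_0=1$, and define
$$S_{jk}=E(UZ_jZ_k),\qquad 0\le j\le p,\quad 0\le k\le p+1 .$$
Let $S_{xx}$ be the square block with $k\le p$, and let $S_{xy}$ be the last column.

These are the moments of the clean rows that the filter would leave complete. Selecting rows by their covariates does not bias a regression, and the cutoff for the response is large. Hence $S_{xx}^{-1}S_{xy}$ is close to $\theta$ whatever the tails are. After contamination there may be no complete rows at all, so we estimate $S$ from the incomplete ones.

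**Step 1.** Filter each cell and correct it for contamination. For $m=0,1,2$, let $f_{l,m}(x)=x^mI(|x|\le M_l)$ and
$$A_{l,m}=\frac{f_{l,m}(Z_l^*)-\epsilon_l\int f_{l,m}\,dG_l}{1-\epsilon_l}.$$
Then $E(A_{l,m}\mid Z)=U_lZ_l^m$. Put $V_{jk}=\prod_{l\in\{j,k\}\setminus\{0\}}A_{l,m_l}$, where $m_l$ is the number of times $l$ occurs in $(j,k)$.

**Step 2.** Weight the row according to its other flags. Let
$$\ell=\log(pM/\delta),\qquad \tau=e^{-C_1\ell},\qquad t_0=\min\{1,(\ell/(\epsilon p))^{1/3}\},$$
where $C_1=C_1(K)$ is a large constant. Let $\phi(t)=(\pi/t_0-1)\log(1/\tau)$ for $|t|\le t_0$, and $\phi(t)=\log\tau$ for $t_0<|t|\le\pi$. Define
$$\Phi(z)=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{\mathrm it}+z}{e^{\mathrm it}-z}\,\phi(t)\,dt\Big\},\qquad |z|<1 .$$
Using the boundary values of $\Phi$, set
$$W_{jk}=\operatorname{Re}\frac1{2\pi}\int_{-t_0}^{t_0}\Phi(e^{\mathrm it})\prod_{l\notin\{0,j,k\}}\big\{e^{\mathrm it}+(1-e^{\mathrm it})A_{l,0}\big\}\,dt .$$

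**Step 3.** Let $\hat S_{jk}$ be the average of $V_{jk}W_{jk}$ over the rows, and put $\hat\theta=\hat S_{xx}^{-1}\hat S_{xy}$. Put $\hat\theta=0$ if $\hat S_{xx}$ is singular.

Step 2 uses Carleman's classical device for recovering an analytic function from its values on an arc. The weights can be negative.

### 3.2 Revealed positions and unknown mechanisms

When the contaminated positions are revealed, we use instead
$$A_{l,m}=\frac{(1-B_l)f_{l,m}(Z_l^*)}{1-\epsilon_l},\qquad W_{jk}=\prod_{l\notin\{0,j,k\}}\Big\{1-\frac{(1-B_l)\,I(|Z_l^*|>M_l)}{1-\epsilon_l}\Big\}. \tag{2}$$
Each large clean cell multiplies the weight by $-\epsilon_l/(1-\epsilon_l)$. This is the unbiased weight for population recovery under erasures (Dvir et al., 2012).

When the mechanism is unknown but every outlier lies beyond the cutoff of its column, we split the sample in two. From the first half we compute $\hat\epsilon_l$, the smaller of $\epsilon$ and the fraction of flagged cells in column $l$. On the second half we run Steps 1–3 with
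$$A_{l,m}=f_{l,m}(Z_l^*)/(1-\hat\epsilon_l). \tag{3}$$

## 4 Bounds on the sample size

Theorem 4.1 collects the upper bounds for a known mechanism.

**Theorem 4.1.** *There is a constant $C=C(q,K)$ such that:*

*(a) if $q>2$, then $n^*\le(p/\delta)^C$;*

*(b) for every $q>0$,*
$$\log n^*\le C\log(p/\delta)+C(\epsilon p)^{1/3}\log^{2/3}(p/\delta);$$

*(c) for every $q>0$, $n^*_{\rm pos}\le(p/\delta)^C$.*

Part (a) is a routine truncation argument, included to locate the threshold. The next theorem concerns a filter that catches all the outliers and flags few clean cells. It requires neither a known mechanism nor any moment of the covariates.

**Theorem 4.2.** *Suppose that Assumption 2.3 and (1) hold, that $\sum_{j\le p}P(|X_j|>M)\le K\log p$, and that $G_l([-M_l,M_l])=0$ for all $l$. Then there is $C=C(K)$ such that the estimator based on (3) succeeds whenever*
$$\log n\ge C\ell+C(\epsilon p)^{1/3}\ell^{2/3}.$$

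Our main result is the following lower bound. Put $a(q)=1/3$ for $q<2$, and $a(2)=1/18$.

**Theorem 4.3.** *There is an absolute constant $K_0$ with the following property. Let $0<q\le2$. There are constants $c_q,C_q>0$ such that, for all $p\ge2$ and $0<\epsilon\le1/2$, one can find numbers $o_1,\dots,o_p$ with $|o_j|\ge3$ and two models $H_1,H_2\in\mathcal H(q,K_0)$ satisfying (a)–(c).*

*(a) The errors are standard normal, the intercepts are zero, and the two slope vectors are orthonormal.*

*(b) In both models $X_j\in\{-1,1,o_j\}$, $E|X_j|^q\le2$, and (1) holds with $M=2$ and $K=K_0$. If $q<2$, then also $\sum_jP(X_j=o_j)\le C_q\log p$.*

*(c) Let each $X_j$ be replaced by $o_j$ independently with probability $\epsilon$, and let the response stay clean. The total variation distance between the two distributions of $Z^*$ is at most*
$$C_q\exp\{-c_q(\epsilon p)^{a(q)}/\log p\}.$$

**Corollary 4.4.** *Let $K\ge K_0$.*

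*(a) For fixed $\epsilon$ and $\delta$, $n^*$ is bounded by a polynomial in $p$ if and only if $q>2$.*

*(b) For $0<q<2$, there are $c,C>0$ depending only on $q$ and $K$ such that*
$$c\,\frac{(\epsilon p)^{1/3}}{\log p}-C\ \le\ \log n^*\ \le\ C\log\frac p\delta+C(\epsilon p)^{1/3}\log^{2/3}\frac p\delta .$$

*(c) The lower bound in (b) also holds in the setting of Theorem 4.2, with $M=2$ and $K$ larger than an absolute constant.*

**Remark 4.1.** If $q<2$ and $n$ is polynomial in $p$, the contamination rate must be $O(\log^6p/p)$. Up to logarithms, this is the rate $1/p$ at which most rows are still clean and casewise methods apply.

**Remark 4.2.** In the example for $q<2$, a filter with cutoff 2 flags every outlier and only a fraction $O(\log p/p)$ of the clean cells. By Theorem 4.1(c), a perfect filter would allow a polynomial sample size. The whole cost is due to these few false flags.

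**Remark 4.3.** The proof of Theorem 4.3(c) works for any error distribution, including $\varepsilon=0$. With normal errors, the covariates can be made continuous by adding independent uniform noise on $[-\sigma,\sigma]$ to them and to the outliers. This moves the response by at most $\sigma\sqrt p$, so it adds at most $\sigma\sqrt p$ to the bound in (c), and $\sigma$ may be arbitrarily small.

## 5 Concluding remarks

Some tail condition on the covariates is unavoidable if the propagation of outliers is to be overcome with a polynomial sample size. Exponential tails are more than is needed for this purpose, and the boundary is the second moment. Below it, rows with many flagged cells remain useful: they lower the logarithm of the sample size from $\epsilon p$ to about $(\epsilon p)^{1/3}$, and no method can lower it further.

The lower bound is a worst-case statement that uses dependence among the covariates. It continues to hold if casewise outliers are also allowed, whereas the upper bounds concern cellwise contamination only. The estimators are tuned for the worst case and have not been studied numerically. We have not determined the logarithmic factors in Corollary 4.4(b), or the exponent at $q=2$, which lies between $1/18$ and $1/3$.

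## References

Alqallaf, F., Van Aelst, S., Yohai, V. J., Zamar, R. H., 2009. Propagation of outliers in multivariate data. Ann Statist 37, 311–331.

Borwein, P., Erdélyi, T., Kós, G., 1999. Littlewood-type problems on [0,1]. Proc London Math Soc 79, 22–46.

Caramanis, C., Kalavasis, A., Kouridakis, A., 2026. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.

Centofanti, F., Hubert, M., Rousseeuw, P. J., 2026. Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002.

Croux, C., Van Aelst, S., Dehon, C., 2003. Bounded influence regression using high breakdown scatter matrices. Ann Inst Statist Math 55, 265–285.

De, A., O'Donnell, R., Servedio, R. A., 2020. Sharp bounds for population recovery. Theory Comput 16 (6), 1–20.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Lee, J. C. H., Pittas, T., 2025. Linear regression under missing or corrupted coordinates. arXiv:2509.19242.

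Dvir, Z., Rao, A., Wigderson, A., Yehudayoff, A., 2012. Restriction access. In: Innovations in Theoretical Computer Science.

Leung, A., Zhang, H., Zamar, R. H., 2016. Robust regression estimation and inference in the presence of cellwise and casewise contamination. Comput Statist Data Anal 99, 1–11. arXiv:1509.02564.

Loh, P.-L., Wainwright, M. J., 2012. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. Ann Statist 40, 1637–1664.

Polyanskiy, Y., Suresh, A. T., Wu, Y., 2017. Sample complexity of population recovery. In: Conference on Learning Theory. arXiv:1702.05574.

Puccetti, G., Rigo, P., Wang, B., Wang, R., 2019. Centers of probability measures without the mean. J Theoret Probab 32, 1482–1501.

Raymaekers, J., Rousseeuw, P. J., 2026. Least trimmed squares regression with missing values and cellwise outliers. arXiv:2603.04632.

Simons, G., 1977. An unexpected expectation. Ann Probab 5, 157–158.

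Whitmeyer, M., 2026. What to expect when you're expecting. arXiv:2606.30400.

---

# Supplementary material: Proofs of lemmas and theorems

## S.1 Proof of Theorem 4.1

In this section and the next, $C$ denotes constants depending only on $K$ and, where it is present, $q$. Put $\eta=\delta/\{16K^4(p+1)\}$.

**Lemma S.1.** *Suppose that Assumption 2.3 and (1) hold. If $\max_{j,k}|\hat S_{jk}/\lambda-S_{jk}|\le\eta$ for some $\lambda>0$, then $\|\hat\theta-\theta\|\le\delta$.*

**Proof.** The factor $\lambda$ cancels in $\hat\theta$, so take $\lambda=1$. On the event $\mathcal B=\{\max_j|X_j|\le M\}$ we have $\|\tilde X\|\le R/K$ and $|\tilde X^t\theta|\le R$. Hence $U=1$ on $\mathcal B\cap\{|\varepsilon|\le D\}$. Since $P(|\varepsilon|>D)\le K/D^2\le1/(4K)$, condition (1) gives $\lambda_{\min}(S_{xx})\ge1/(2K^3)$.

Next, $E(I_{\mathcal B}\tilde X\varepsilon)=0$, so
$$\|S_{xy}-S_{xx}\theta\|=\|E\{(U-I_{\mathcal B})\tilde X\varepsilon\}\|\le\frac RK\,E\{|\varepsilon|I(|\varepsilon|>D)\}\le\frac RD=\frac\delta{8K^3}.$$
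The errors in $\hat S_{xx}$ and $\hat S_{xy}$ have norm at most $(p+1)\eta$. Therefore $\|\hat S_{xx}^{-1}\|\le4K^3$ and
$$\|\hat S_{xy}-\hat S_{xx}\theta\|\le\frac{\delta}{8K^3}+(p+1)\eta(1+K)\le\frac\delta{4K^3}.\qquad\square$$

**Proof of Theorem 4.1.** In every case $|V_{jk}|\le9M_{p+1}^2$, and $M_{p+1}/\eta\le e^{C\ell}$. Suppose that $|W_{jk}|\le\bar W$ with $\bar W\ge1$, and that each $\hat S_{jk}$ has bias at most $\eta/2$. By Chebyshev's inequality, a union bound and Lemma S.1, the estimator succeeds when
$$n\ge e^{C\ell}\,\bar W^2. \tag{S1}$$
It remains to bound the bias and the weight. We use throughout that the observed cells of a row are independent given $Z$.

(a) Take $W_{jk}=1$. By Hölder's inequality, the bias is at most
$$E\{|Z_jZ_k|(1-U)\}\le\|Z_j\|_q\|Z_k\|_2\,P(U=0)^{1/2-1/q}\le C\sqrt p\,(pKM^{-q}+KD^{-2})^{1/2-1/q}.$$
This is at most $\eta/2$ when $M\ge M_*$ is a sufficiently large power of $p/\delta$.

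(b) Take $M=M_*$, so that $\ell\le C\log(p/\delta)$. The function $\Phi$ is bounded and analytic in the unit disc, and $|\Phi(e^{\mathrm it})|=e^{\phi(t)}$ almost everywhere. Since $\phi$ has mean zero, $\Phi(0)=1$. The mean value property therefore gives, for every polynomial $\Pi$,
$$\Big|\Pi(0)-\frac1{2\pi}\int_{-t_0}^{t_0}\Phi(e^{\mathrm it})\Pi(e^{\mathrm it})\,dt\Big|\le\tau\max_{|z|=1}|\Pi(z)|. \tag{S2}$$
Given $Z$, the product in Step 2 has mean $\Pi(e^{\mathrm it})$, where
$$\Pi(z)=\prod_{l\notin\{0,j,k\}}\{z+(1-z)U_l\}.$$
This polynomial has modulus one on the unit circle, and $E(V_{jk}\mid Z)\Pi(0)=UZ_jZ_k$. So the bias is at most $\tau M_{p+1}^2$, which is at most $\eta/2$ when $C_1$ is large.

For real $x$ and $|z|=1$,
$$|z+(1-z)x|^2=1+x(x-1)|1-z|^2 .$$
The variable $A_{l,0}$ lies between $-\epsilon_l/(1-\epsilon_l)$ and $1/(1-\epsilon_l)$, so $A_{l,0}(A_{l,0}-1)\le4\epsilon$. It follows that
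$$\log|W_{jk}|\le\frac\pi{t_0}\log\frac1\tau+2\epsilon(p+1)t_0^2\le C\ell+C(\epsilon p)^{1/3}\ell^{2/3}. \tag{S3}$$
Now apply (S1).

(c) Take $M=M_*$ and use (2). Each factor of $W_{jk}$ lies in $[-1,1]$ and has conditional mean $U_l$. Thus the bias is zero and $\bar W=1$. $\square$

## S.2 Proof of Theorem 4.2

A cell of column $l$ is flagged with probability $\epsilon_l+(1-\epsilon_l)P(U_l=0)$. With probability at least $7/8$, all the flagged fractions in the first half of the sample are within $1/(p+1)$ of these values. Condition on such a first half. Then
$$\sum_l|\hat\epsilon_l-\epsilon_l|\le K\log p+2 .$$

Put $\lambda_l=(1-\epsilon_l)/(1-\hat\epsilon_l)$ and $\lambda=\prod_l\lambda_l$. Both $|\lambda_l-1|$ and $|\log\lambda_l|$ are at most $2|\hat\epsilon_l-\epsilon_l|$. In particular, $\lambda\ge p^{-C}$.

Now $E(A_{l,m}\mid Z)=\lambda_lU_lZ_l^m$. Apply (S2) to
$$\Pi(z)=\prod_{l\notin\{0,j,k\}}\{z+(1-z)\lambda_lU_l\}.$$
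On the unit circle, $|\Pi|\le\prod_l(1+2|\lambda_l-1|)\le p^C$. Also $E(V_{jk}\mid Z)\Pi(0)=\lambda UZ_jZ_k$. Hence, for large $C_1$,
$$|E\hat S_{jk}-\lambda S_{jk}|\le4\tau p^CM_{p+1}^2\le\lambda\eta/2 .$$
The bound (S3) still holds, because $\hat\epsilon_l\le\epsilon$. By Chebyshev's inequality, at the stated sample size all the $\hat S_{jk}$ are within $\lambda\eta/2$ of their means with probability at least $7/8$. Lemma S.1 completes the proof. $\square$

## S.3 Proof of Theorem 4.3

The covariates will be random signs, with a few cells enlarged. An enlarged cell of type $i$ changes a sum of covariates by $2(-2)^i$. We show that contamination hides almost everything about the numbers of enlarged cells except their joint moments of low order (Lemma S.2). We then construct two distributions for these numbers that match in this sense, although only one of them forces the total change to a prescribed value (Lemma S.4).

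In this section $C$ denotes absolute constants.

### S.3.1 Notation

Fix integers $L\ge2$, $\kappa\ge1$, $J\ge1$, and even integers
$$0=r_0<r_1<\dots<r_J=N\le L\qquad\text{with}\qquad\sum_{j=1}^J2^{r_{j-1}-r_j}\le1 . \tag{S4}$$
They will be chosen at the end. Put $r_{-1}=0$, $r_{J+1}=N+1$ and $b=\lceil\log_2p\rceil+3$. For $0\le r\le N$ and $0\le i<N+b$, define
$$d_r=1+r-\max\{r_j:r_j\le r\},\qquad \bar d_i=\min\{d_r:0\le r\le N,\ i-b\le r\le i\},\qquad\gamma_i=\frac{\bar d_i}{24\kappa\sqrt b\,L}.$$
Then $1\le d_r\le L$, $\gamma_i\le1$, and
$$\sum_i\bar d_i^{-2}\le(b+1)\sum_rd_r^{-2}\le(b+1)(2J+1)\le8bJ. \tag{S5}$$

For a vector $k=(k_i)_{0\le i<N+b}$ of nonnegative integers, put
$$\langle k\rangle=\sum_i(-2)^ik_i,\qquad|k|_\gamma=\Big(\sum_i\gamma_i^2k_i^2\Big)^{1/2},\qquad w(k)=\big(1+\max_ik_i/\kappa\big)e^{|k|_\gamma}.$$
We call $\langle k\rangle$ the *total* of $k$, and also of the monomial $u^k=\prod_iu_i^{k_i}$.

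Identify a signed measure $(\mu_k)$ with the power series $\sum_k\mu_ku^k$. Since $w(k+k')\le w(k)w(k')$, the series with
$$\|\mu\|=\sum_k|\mu_k|w(k)<\infty$$
form a commutative Banach algebra $\mathcal A$. Those supported on $\{\langle k\rangle=0\}$ form a closed subalgebra $\mathcal A_0$. Inequalities, absolute values, and the positive and negative parts $\mu^\pm$ are understood coefficientwise.

All members of $\mathcal A$ converge on a common neighborhood of $\mathbf 1=(1,\dots,1)$. For functions analytic near $\mathbf 1$, write $f\equiv g$ if their partial derivatives of total order less than $L$ agree at $\mathbf 1$. This relation is preserved by sums, products and exponentials. For $\mu\in\mathcal A$, the relation $\mu\equiv0$ says that $\sum_k\mu_kP(k)=0$ for every polynomial $P$ of degree less than $L$.

### S.3.2 Contamination hides high-order moments

Consider disjoint sets of cells of sizes $n_i$, $0\le i<N+b$. Call $k$ *feasible* if $k_i\le n_i$ for all $i$. For feasible $k$, mark a uniformly chosen subset of $k_i$ cells in set $i$, independently over $i$. Then also mark each cell independently with probability $\epsilon$. Let $Q_k$ be the distribution of the set of marked cells. Put $Q_k=0$ for infeasible $k$, and write $\|\cdot\|_1$ for the total variation norm.

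**Lemma S.2.** *Suppose that $\epsilon n_i\gamma_i^2\ge200L$ for all $i$. Then every infeasible $k$ has $|k|_\gamma>2L$, and every $\mu\in\mathcal A$ with $\mu\equiv0$ satisfies*
$$\Big\|\sum_k\mu_kQ_k\Big\|_1\le2e^{-L}\|\mu\|.$$

**Proof.** The hypothesis gives $n_i\ge\gamma_in_i\ge200L$, which proves the first claim.

Let $I_l$ be the indicator that cell $l$ is marked. The functions
$$\chi_T=\prod_{l\in T}\frac{I_l-\epsilon}{\sqrt{\epsilon(1-\epsilon)}}$$
form an orthonormal basis of $L^2(Q_0)$. Suppose that $T$ has $t_i$ cells in set $i$. For feasible $k$, the coefficient of $\chi_T$ in $dQ_k/dQ_0$ is
$$c_T(k)=\Big(\frac{1-\epsilon}\epsilon\Big)^{|T|/2}\prod_i\frac{(k_i)_{t_i}}{(n_i)_{t_i}},$$
where $(x)_t$ is the falling factorial. Indeed, the conditional mean of $\chi_T$ vanishes unless all of $T$ is marked in the first round. Use this formula to define $c_T(k)$ for all $k$. It is a polynomial in $k$ of degree $|T|$.

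If $k_i\le n_i$, or if $t_i<L$, then
$$\binom{n_i}{t_i}\frac{(k_i)_{t_i}^2}{(n_i)_{t_i}^2}\le\frac{(2k_i^2/n_i)^{t_i}}{t_i!}.$$
Put $y=|k|_\gamma$ and $x=2\sum_ik_i^2/(\epsilon n_i)\le y^2/(100L)$. By the multinomial theorem,
$$\sum_{|T|=t}c_T(k)^2\le x^t/t!\qquad\text{if $k$ is feasible or } t<L .$$

Let $R_k$ be the $L^1(Q_0)$ norm of $dQ_k/dQ_0-\sum_{|T|<L}c_T(k)\chi_T$. If $y\le2L$, then $k$ is feasible and $x\le L/25$, so
$$R_k^2\le\sum_{t\ge L}x^t/t!\le e^{-3L}\exp(e^3x)\le e^{-2L}.$$
If $y>2L$, then
$$\sum_{t<L}\frac{x^t}{t!}\le\Big(\frac y{2L}\Big)^{2L}\exp\Big(\frac{4L^2x}{y^2}\Big)\le\Big(\frac yL\Big)^{2L}\le e^{2(y-L)},$$
so $R_k\le1+e^{y-L}$. In both cases $R_k\le2e^{y-L}$.

Finally, $\sum_k\mu_kc_T(k)=0$ for $|T|<L$. The norm in question is therefore at most $\sum_k|\mu_k|R_k$. $\square$

### S.3.3 Matching moments while fixing the total

We first need an approximate logarithm with small coefficients. It is built from a function of small norm with a zero of high order at 1. Polynomials with this property are classical; see Borwein et al. (1999).

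**Lemma S.3.** *For $1\le d\le L$ there is a real power series $\Lambda_d(z)=\sum_{m\ge0}\Lambda_{d,m}z^m$ such that $\Lambda_d(z)-\log z=O((z-1)^L)$ as $z\to1$, and*
$$\sum_m(1+m)|\Lambda_{d,m}|\,e^{md/(4L)}\le C(7/4)^d .$$

**Proof.** Put $\rho=e^{-d/(2L)}$ and $\varphi(z)=(1-z)/(1-\rho z)$. If $|z|\le\rho^{-1/2}$, then $\operatorname{Re}(\rho z)\le\rho^{1/2}\le(1+\rho)/2$. So $|\rho-\rho z|\le|1-\rho z|$, that is, $|\varphi(z)|\le1/\rho$.

Let $f(z)=(1-z)^2\varphi(z)^L=1+\sum_{m\ge1}f_mz^m$. Then
$$f'=-2(1-z)\varphi^L-L(1-\rho)\varphi^{L+1},$$
so $|f'|\le Cd\,e^{d/2}\le C(7/4)^d$ on that disc. Parseval's identity for $f'$ and the Cauchy–Schwarz inequality give
$$\sum_{m\ge1}|f_m|\rho^{-m/2}\le C(7/4)^d .$$
Now take
$$\Lambda_d(z)=\int_1^z\frac{1-f(\zeta)}\zeta\,d\zeta=\sum_{m\ge1}\frac{f_m}m(1-z^m).$$
The coefficient bound follows. The first claim holds because $f$ has a zero of order $L+2$ at 1. $\square$

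The next lemma is the main step.

**Lemma S.4.** *For every integer $h$ with $0<|h|\le p$, there are $\mu,\nu\in\mathcal A$ and an integer $0\le i_h<b$ with $2^{i_h}\le3(1+|h|/\kappa)$ such that:*

*(i) $\mu_0=1$, $\sum_k\mu_k=0$, $\|\mu\|\le C$, and $\mu^-$ is supported on $\{\langle k\rangle=h\}$;*

*(ii) $\mu\equiv\nu$ and $\|\nu\|\le C4^{-N}$;*

*(iii) if $j\in\{1,\dots,J\}$ is the least index with $i\le r_j+i_h$, then $\sum_k|\mu_k|k_i\le C\kappa4^{-r_{j-2}}$. If there is no such $j$, this sum is zero.*

**Proof.** *Step 1: a chain of monomials.* Write $h=\kappa h'+h''$ with $0\le h''<\kappa$, and expand $h'$ in base $-2$ with digits 0 and 1. An expansion whose leading digit is in position $i$ has absolute value at least $2^i/3$. Multiplying the digits by $\kappa$ and adding $h''$ in position 0, we obtain
$$h=\sum_{i=0}^{i_h}h_i(-2)^i,\qquad0\le h_i\le2\kappa,$$
with $i_h$ as in the statement.

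For $0\le r\le N$, let $\xi_r=\prod_iu_{r+i}^{h_i}$. Its total is $(-2)^rh$. Put $\xi_{N+1}=1$ and
$$\omega_r=\xi_r^2\,\xi_{r+1},\qquad 0\le r\le N.$$
For $r<N$, the monomial $\omega_r$ has total zero.

The exponent vector of $\omega_r$ is supported on $[r,r+b]$. Its entries are at most $6\kappa$ and its Euclidean norm is at most $6\kappa\sqrt b$. By the definition of $\gamma_i$,
$$\|\omega_r^m\|\le(1+6m)e^{md_r/(4L)},\qquad\|\xi_r\|\le C.$$
Define $\Delta_r=\frac12(-2)^{-r}\Lambda_{d_r}(\omega_r)$. Lemma S.3 gives $\|\Delta_r\|\le C2^{-r}(7/4)^{d_r}$. Summing geometric series, we get
$$\sum_{r=r_j}^N\|\Delta_r\|\le C2^{-r_j},\qquad0\le j\le J. \tag{S6}$$
Moreover, $\Delta_r\in\mathcal A_0$ for $r<N$, and
$$\Delta_r\equiv(-2)^{-r}\log\xi_r-(-2)^{-r-1}\log\xi_{r+1}.$$
Put $T_{s,j}=\sum_{r=s}^{r_j-1}\Delta_r$. Then $T_{s,j}\in\mathcal A_0$ for $j\le J$, and telescoping gives
$$T_{s,J+1}\equiv(-2)^{-s}\log\xi_s. \tag{S7}$$

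*Step 2: cancelling first-order terms.* We build a list of triples $(a,v,s)$, where $0\le a\in\mathcal A_0$ and $v,s$ are integers. The list starts with $(1,-1,0)$. At stage $j=1,\dots,J$ we append two triples, with $s=r_{j-2}$ and $s=r_{j-2}+1$, and with $v=(-2)^s$. Their coefficients $a$ are chosen so that the list $\mathcal L_j$ after stage $j$ satisfies
$$\sum_{\mathcal L_j}v\,a\,e^{vT_{s,j}}=0. \tag{S8}$$
By (S6), every exponent $vT_{s,j}$ that occurs has norm at most $C$.

To make this choice, let $\sigma_j=\sum_{\mathcal L_{j-1}}vae^{vT_{s,j}}$ and $s=r_{j-2}$. Since $s$ is even, the new values of $v$ are $v_+=2^s$ and $v_-=-2^{s+1}$. Put
$$E_+=v_+T_{s,j},\qquad E_-=v_-T_{s+1,j},\qquad\Omega=|E_+|+|E_-|,\qquad\psi=-\sigma_je^{-\Omega},$$
and set
$$a_\pm=|v_\pm|^{-1}\,\psi^\pm\,e^{\Omega-E_\pm}.$$
These series belong to $\mathcal A_0$, and they are nonnegative because $\Omega-E_\pm\ge0$. Also
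$$v_+a_+e^{E_+}+v_-a_-e^{E_-}=(\psi^+-\psi^-)e^\Omega=-\sigma_j .$$
This proves (S8), with $\|a_\pm\|\le C2^{-r_{j-2}}\|\sigma_j\|$.

*Step 3: size of the coefficients.* Let $\Sigma_j=\sum_{\mathcal L_j}v^2\|a\|$, so that $\Sigma_0=1$. Put $\Gamma_j=T_{r_{j-1},j}$. By (S6), $\|\Gamma_j\|\le C2^{-r_{j-1}}$. Every triple in $\mathcal L_{j-1}$ satisfies $T_{s,j}=T_{s,j-1}+\Gamma_j$ and $\|v\Gamma_j\|\le C$.

For $j\ge2$, subtracting (S8) at stage $j-1$ gives
$$\sigma_j=\sum_{\mathcal L_{j-1}}vae^{vT_{s,j-1}}(e^{v\Gamma_j}-1),\qquad\text{so}\qquad\|\sigma_j\|\le C\,\Sigma_{j-1}2^{-r_{j-1}}.$$
The last bound is immediate for $j=1$. Consequently
$$\Sigma_j\le\Sigma_{j-1}(1+C2^{r_{j-2}-r_{j-1}}),$$
and (S4) yields $\Sigma_J\le C$. The coefficients appended at stage $j$ therefore satisfy
$$\|a_\pm\|\le C4^{-r_{j-2}}. \tag{S9}$$

Put $\mathcal L_{J+1}=\mathcal L_J$ and $F_j=\sum_{\mathcal L_j}ae^{vT_{s,j}}$. Let $2\le j\le J+1$. By (S8) at stage $j-1$, the old triples contribute
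$$\sum_{\mathcal L_{j-1}}ae^{vT_{s,j-1}}(e^{v\Gamma_j}-1-v\Gamma_j)$$
to $F_j-F_{j-1}$. This has norm at most $C\Sigma_{j-1}4^{-r_{j-1}}$. Together with (S9), we obtain
$$\|F_j-F_{j-1}\|\le C4^{-r_{j-2}}\quad(2\le j\le J),\qquad\|F_{J+1}-F_J\|\le C4^{-N}. \tag{S10}$$

*Step 4: the measure.* Let $\sum'$ run over the appended triples, and define
$$\mu=1+\xi_0\sum\nolimits'a\,\xi_s-\xi_0F_J,\qquad\nu=\xi_0(F_{J+1}-F_J).$$
By (S7), $F_{J+1}\equiv\xi_0^{-1}+\sum'a\xi_s$. Hence $\mu\equiv\nu$, and (S10) gives (ii).

Since $\Delta_N(\mathbf 1)=0$, we have $\mu(\mathbf 1)=\nu(\mathbf 1)=0$. The constant term of $\mu$ is 1, because $\xi_0$ is a nonconstant monomial. Negative coefficients can come only from $\xi_0F_J$, and all its monomials have total $h$ because $F_J\in\mathcal A_0$. The bound $\Sigma_J\le C$ gives $\|\mu\|\le C$. This proves (i).

For (iii), note that $k_i\le\kappa w(k)$. This settles the case $j=1$. For $1\le j\le J$, the series $F_j$, and the terms $a\xi_s$ appended up to stage $j$, involve only variables $u_i$ with $i\le r_j+i_h$. In particular, $u_i$ does not occur in $\mu$ if $i>N+i_h$.

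If $j\ge2$ and $i>r_{j-1}+i_h$, then $u_i$ occurs in $\mu$ only through $F_J-F_{j-1}$ and the terms appended at stages $j,\dots,J$. By (S9) and (S10), these have total norm at most $C4^{-r_{j-2}}$. $\square$

### S.3.4 The two models

**Proof of Theorem 4.3.** If $(\epsilon p)^{a(q)}/\log p$ is below a constant depending on $q$, the bound in (c) is trivial for large $C_q$. We may then take $X$ uniform on $\{-1,1\}^p$, with any two orthonormal slopes; the assumptions on this design are verified below. So suppose that this quantity, and hence also $p$, is large.

The parameters will be chosen so that
$$\epsilon p\ge C_*\kappa^2b^2JL^3 \tag{S11}$$
for a large absolute constant $C_*$. Put $m_i=\lfloor p/(16bJ\bar d_i^2)\rfloor$. By (S5), $m=\sum_im_i\le p/2$. By (S11),
$$m_i\ge\frac p{32bJ\bar d_i^2}\ge8bL,\qquad\epsilon\,\frac{m_i}4\,\gamma_i^2\ge200L,\qquad\kappa\le\sqrt p. \tag{S12}$$

*Construction.* Take two disjoint groups of $m$ covariates, and divide each into blocks of sizes $m_i$. For a covariate $l$ in block $i$ of either group, put $o_l=1+2(-2)^i$. For the remaining covariates, put $o_l=3$. Then $|o_l|\ge3$ for all $l$. In model $H_t$, $t=1,2$, the response is
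$$Y=m^{-1/2}\sum_{l\in\text{group }t}X_l+\varepsilon,$$
with $\varepsilon$ standard normal and independent of $X$. This gives (a).

To generate $X$, draw $g$ uniformly from $\{-1,1\}^p$, and let $s_1,s_2$ be its sums over the two groups. Independently, choose one group $G$ by a fair coin, and let $G'$ be the other. Put $h=(s_{G'}-s_G)/2$, which is an integer. Call $g$ *regular* if at least a quarter of its entries in every block equal $+1$.

If $g$ is not regular, or if $h=0$, set $X=g$. Otherwise, take $\mu$ from Lemma S.4. The measures $\mu^+$ and $\mu^-$ have a common mass $\bar\mu\in[1,C]$. Under $H_t$, draw
$$k\sim\mu^-/\bar\mu\quad\text{if }G=t,\qquad\qquad k\sim\mu^+/\bar\mu\quad\text{if }G\ne t.$$
Let $n_i\ge m_i/4$ be the number of entries $+1$ in block $i$ of group $G$. If $k$ is feasible, obtain $X$ from $g$ by choosing $k_i$ of these entries uniformly, for each $i$, and adding $2(-2)^i$ to them. If $k$ is infeasible, set $X=g$. In all cases $X_l\in\{-1,1,o_l\}$.

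*Distance between the contaminated distributions.* The pair $(g,G)$ has the same distribution in both models, so condition on it. By Hoeffding's inequality and (S12), $g$ fails to be regular with probability at most $2(N+b)e^{-bL}\le Ce^{-L}$. If $h=0$, the two conditional distributions coincide.

Now let $g$ be regular and $h\ne0$. By (S12), Lemma S.2 applies. In either model, an infeasible $k$ has probability at most $e^{-2L}\|\mu\|$. If $k$ is feasible, then in both models
$$Y=m^{-1/2}s_{G'}+\varepsilon .$$
Indeed, if $G\ne t$, group $t=G'$ is unchanged. If $G=t$, then $\langle k\rangle=h$, so the sum over group $t$ is $s_G+2h=s_{G'}$.

After contamination, a cell $l$ of group $G$ with $g_l=1$ shows $o_l$ exactly when it was enlarged or contaminated. The set of such cells has distribution $Q_k$. The rest of the observed row is independent of this set, and its distribution depends on neither $k$ nor $t$. By Lemmas S.2 and S.4,
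$$\Big\|\sum_k\mu_kQ_k\Big\|_1\le2e^{-L}\|\mu-\nu\|+\|\nu\|\le C(e^{-L}+4^{-N}).$$
Since $N\le L$, the total variation distance between the two distributions of $Z^*$ is at most
$$Ce^{-N}. \tag{S13}$$

*Nondegeneracy.* Given any $g$, we have $X=g$ with probability at least $1/C$, because $G\ne t$ with probability $1/2$ and $\mu_0^+=1$. For a unit vector $v$, the variable $v^t(1,g^t)^t$ has second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, its absolute value is at least $1/2$ with probability at least $3/16$. Hence Assumption 2.2, and (1) with $M=2$, hold for an absolute constant $K_0$.

*Moments.* Consider a covariate $l$ in block $i$. Given $(g,G)$, it is enlarged with probability at most $(4/m_i)\sum_k|\mu_k|k_i$. If this is not zero, let $j$ be as in Lemma S.4(iii). Then
$$|o_l|\le3\cdot2^i\le9\cdot2^{r_j}(1+|h|/\kappa).$$
Taking $r=\min(i,r_j)$ in the definition of $\bar d_i$ shows that $\bar d_i\le r_j$. Now use Lemma S.4(iii) and (S12), and average over $g$, noting that $Eh^2\le p$ and $q\le2$. The result is
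$$E|X_l|^q\le1+C\,bJ\,\kappa^{1-q}p^{q/2-1}\max_{1\le j\le J}r_j^2\,2^{qr_j-2r_{j-2}}. \tag{S14}$$

*Parameters for $q<2$.* Take $\kappa=1$. Fix $\zeta>1$ with $q\zeta^2<2$, and define an infinite sequence by $r_0=0$ and
$$r_j-r_{j-1}=2\lceil j\zeta^j\rceil .$$
The sum in (S4) is less than 1. Since $r_j/r_{j-1}\to\zeta$, the maximum in (S14) is bounded by a constant depending only on $q$.

Put $L=\lfloor c(\epsilon p)^{1/3}/\log p\rfloor$, and let $J$ be the largest index with $r_J\le L$. Then $J\le C_q\log p$ and $N\ge L/C_q$. Condition (S11) holds when $c=c(q)$ is small enough. The right side of (S14) is at most $1+C_q(\log p)^2p^{q/2-1}$, which is at most 2 for large $p$.

By Lemma S.4(iii), the expected number of enlarged cells is at most
$$C\Big(b+\sum_{j\ge1}r_j4^{-r_{j-2}}\Big)\le C_q\log p .$$
This proves (b), and (S13) gives (c).

*Parameters for $q=2$.* For an even integer $s\ge2$, take $r_j=js$, $J=2^s$ and $L=N=s2^s$. Then (S4) holds. The right side of (S14) is at most
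$$1+CbJ^5L^2/\kappa\le1+CbL^7/\kappa .$$
Choose $\kappa=\lceil CbL^7\rceil$, so that this is at most 2. Condition (S11) then follows from $\epsilon p\ge C'b^4L^{18}$, for an absolute constant $C'$.

Take the largest even $s$ that satisfies this inequality. Increasing $s$ by 2 multiplies $L$ by at most 8, so $N\ge c(\epsilon p)^{1/18}/\log p$. Again (b) holds, and (S13) gives (c). $\square$

## S.4 Proof of Corollary 4.4

The coefficient vectors of $H_1$ and $H_2$ are at distance $\sqrt2>2\delta$. An estimator that succeeds under both models therefore yields an event whose probabilities under the two sample distributions differ by at least $1/2$. The total variation distance for $n$ rows is at most $n$ times the distance for one row. By Theorem 4.3,
$$n^*\ge(2C_q)^{-1}\exp\{c_q(\epsilon p)^{a(q)}/\log p\},\qquad0<q\le2 .$$
Together with Theorem 4.1, this proves (a) and (b).

For (c), take the two models with $q=1$. Their outliers satisfy $|o_j|>2$ and their response is uncontaminated. By Theorem 4.3(b), they meet the hypotheses of Theorem 4.2 with $M=2$ once $K$ exceeds an absolute constant, so the same argument applies. $\square$
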